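\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\bb}{\bar{\mathbf{b}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}

\title{A Short Proof of the Sub-Optimality Bound for\\ Conditional Diffusion Models in Bayesian Optimization}
\author{Claude}
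\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional diffusion model (CDM) trained on Gaussian process (GP) pseudo-labels can propose candidates for Bayesian optimization. Zheng, Wang, Ng and Zhou bound the sub-optimality of these candidates by a GP term of order $\widetilde{\mathcal O}(n^{-1/2})$ and a diffusion term of order $m^{-1/2}$, where $n$ counts evaluations and $m$ counts pseudo-labeled points. We give a short proof of both bounds. The first follows from exchangeability. The second follows from one exponential-moment inequality for the training loss, and needs no symmetrization, variance estimate or bound on the network outputs. Both bounds come out sharper than the originals. We keep explicit a remainder that the original analysis neglects, and show that it cannot be deleted.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) seeks a maximizer of an unknown function $f$ on a compact set $\X\subset\mathbb R^d$ from few noisy evaluations. One way to propose candidates is to learn the distribution of an input given its value, and then to condition on a high value $a$. \citet{zheng} do this with a Conditional Diffusion Model (CDM) whose training labels come from a Gaussian Process (GP). Their main theorem bounds the gap between $a$ and the mean value of the generated inputs. Following \citet{yuan} and \citet{li}, they split this gap into a regression error $\cE_1$ and a diffusion error $\cE_2$.

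Their bound on $\cE_1$ uses a kernelized self-normalized inequality \citep{chowdhury} and estimates of the information gain \citep{srinivas}. Their bound on $\cE_2$ uses truncation, a uniform bound on the networks, and the entropy and symmetrization arguments of \citep{li}. It also leaves a gap. Lemma~4 of \citep{zheng} bounds the \emph{squared} score error at rate $m^{-1/2}$, so Pinsker's inequality yields $m^{-1/4}$ rather than the stated $m^{-1/2}$. Faster oracle inequalities are known for bounded or clipped networks \citep{yakovlev,stephanovitch}, but importing one would add to the machinery.

We avoid estimating the mean squared score error. Instead, we accumulate the squared error along a diffusion path and clip the total at one. This quantity controls total variation, and Jensen's inequality ties it directly to the training loss.

Several ideas are borrowed. The closest work is that of \citet{gupta}, who replace the mean squared error by an outlier-robust error at each discrete time, and stop the path once its accumulated error is large. \citet{kumar} use martingales across diffusion times to obtain nearly dimension-free score matching bounds. Combining an exponential moment with a union bound is the classical analysis of maximum likelihood \citep{zhang}, and \citet{song-ml} relate score matching to likelihood. Our exchangeability step is that of \citet{mourtada}, combined with the usual Taylor truncation of the kernel \citep{cotter}.

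The paper makes three contributions:
\begin{itemize}
\item[1).] We bound $\cE_1$ using only linear algebra and the inequalities of Markov and Minkowski.
\item[2).] We bound $\cE_2$ at the stated rate $m^{-1/2}$, quoting only time reversal and Girsanov's theorem. The covering number enters through its logarithm, and the factor $\eta^{-1}t_0^{-2}$ improves to $\eta^{-1/2}t_0^{-1/4}$.
\item[3).] We collect the terms neglected in \citep{zheng} into a remainder $\cE_0$, and show that the inequality is false without it.
\end{itemize}
Section~\ref{sec:background} fixes the model, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:bounds} reduces the theorem to four lemmas, which Appendix~\ref{app:proofs} proves.

\section{Background}\label{sec:background}

\subsection{Gaussian Process}

The observations $\mathcal D_n=\{(\x_i,y_i)\}_{i=1}^n$ satisfy $y_i=f(\x_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The kernel is $k(\x,\x')=\exp(-\|\x-\x'\|^2/2)$; other length-scales and amplitudes amount to a change of units in the bound on $\cE_1$. With $\K_n=[k(\x_i,\x_j)]_{i,j}$ and $\mathbf k_n(\x)=[k(\x,\x_i)]_i$, the posterior is given by
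\[
\mathbf c(\x)=(\K_n+\sigma^2\I)^{-1}\mathbf k_n(\x),\qquad
\mu_n(\x)=\sum_i c_i(\x)y_i,\qquad
\sigma_n^2(\x)=1-\mathbf c(\x)^\top\mathbf k_n(\x).
\]
Pseudo-labels are computed from $\widehat f=\mu_n+\rho\sigma_n$, where $\rho\ge0$.

\subsection{Conditional Diffusion Models}

\subsubsection{Forward \& Backward Process}

Let $(\x_0,y)$ be a random pair in $\X\times\mathbb R$. Fix $0<t_0<T$ and a continuous schedule with $0<\beta_{\min}\le\beta(t)\le\beta_{\max}$. The forward process \citep{song-sde} is $\mathrm d\x_t=-\frac12\beta(t)\x_t\dd t+\sqrt{\beta(t)}\dd\mathbf w_t$. Given $\x_0$, the law of $\x_t$ is $\mathcal N(\alpha(t)\x_0,h(t)\I)$, where $\alpha(t)=\exp(-\frac12\int_0^t\beta)$ and $h=1-\alpha^2$. Differentiating this Gaussian density shows that the scores of $\x_t$ given $(\x_0,y)$, and given $y$ alone, are
\begin{equation}\label{eq:scores}
\g=\frac{\alpha(t)\x_0-\x_t}{h(t)},\qquad
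\s^\star(\x_t,t,y)=\frac{\alpha(t)\,\E[\x_0\mid\x_t,y]-\x_t}{h(t)}.
\end{equation}
A predictor $\s$ defines the backward equation
\begin{equation}\label{eq:backward}
\mathrm d\z_u=\beta(T-u)\big[\tfrac12\z_u+\s(\z_u,T-u,y)\big]\dd u+\sqrt{\beta(T-u)}\dd\bw_u,\qquad 0\le u\le T-t_0 .
\end{equation}
We quote two classical facts.

\emph{Time reversal} \citep{anderson,haussmann}. Start the forward process from any law on $\X$. Then $\z_u=\x_{T-u}$ solves \eqref{eq:backward}, where $\s$ is the score of that forward process and $\bw$ is a Brownian motion in the filtration of $\z$.

\emph{Girsanov's theorem} \citep[Section~3.5]{karatzas}. Let $\boldsymbol\phi$ be continuous and adapted on a bounded interval. Put $M=\int\boldsymbol\phi\cdot\mathrm d\bw$ and $\langle M\rangle=\int\|\boldsymbol\phi\|^2\dd u$. Then $\E e^{M-\langle M\rangle/2}\le1$. If $\E e^{\langle M\rangle/2}<\infty$, then $e^{M-\langle M\rangle/2}$ is a probability density. Reweighting by it preserves the initial law and makes $\bw-\int\boldsymbol\phi\dd u$ a Brownian motion.

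\subsubsection{Training}

The denoising score matching loss \citep{vincent} of one pair is
\[
\ell(\x_0,y;\s)=\int_{t_0}^T\E\big[\|\s(\x_t,t,y)-\g\|^2\bigm|\x_0,y\big]\dd t .
\]
Write $\ell_i(\s)$ for the loss of the $i$th training pair. The trained predictor $\widehat\s$ minimizes $\sum_{i=1}^m\ell_i(\s)$ over a class $\cS$. The learned distribution $\widehat P_a$ is the terminal law of \eqref{eq:backward} with $\s=\widehat\s$, $y=a$ and $\z_0\sim\Pi=\mathcal N(\mathbf 0,\I)$.

\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Notations}
We use the sampling model of \citep{zheng}. The observed inputs are i.i.d.\ from a reference law $P_\x$. Given $\mathcal D_n$, the $m$ training pairs are i.i.d.\ copies of $(\x_0,y)$, where $y=\widehat f(\x_0)+\xi$ with independent $\xi\sim\mathcal N(0,\nu^2)$ and $\nu\ge0$. The law of $\x_0$ may be $P_\x$ or any other law on $\X$, such as the output law of a local search. Let $P_a$ and $P_{a,t}$ be the laws of $\x_0$ and $\x_t$ given $y=a$.

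Two conventions on $a$ are made inside the proofs of \citep{zheng}, and we keep both. For $\cE_1$, the value $a$ is \emph{covered}, meaning that $P_a\le P_\x/Z_*$ for a constant $Z_*>0$ (proof of their Lemma~2). For $\cE_2$, it is drawn from the law of $y$, independently of the training pairs (proof of their Lemma~5).

Put $D=\operatorname{diam}(\X)$, $R=\max_\X\|\x\|$ and $\kappa=\beta_{\max}/\beta_{\min}$. Let $N=\mathcal N(\cS,1/m)$ be the least size of a $1/m$-net in $\cS$. The norm is left unspecified in \citep{zheng}. One may take the uniform norm, or the weaker norm whose square is $\sup_{\x_0,y}T^{-1}\int_{t_0}^T\E[\|\s\|^2\mid\x_0,y]\dd t$.

\begin{assumption}\label{asm:rkhs}
$f$ lies in the reproducing kernel Hilbert space $\mathcal H_k$, with $\|f\|_{\mathcal H_k}\le C$.
\end{assumption}
\begin{assumption}\label{asm:real}
$\s^\star\in\cS$, and each member of $\cS$ has the form $(\alpha(t)\vartheta(\x,t,y)-\x)/h(t)$ for a ReLU network $\vartheta$.
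\end{assumption}
\begin{assumption}\label{asm:novikov}
Given the training pairs and $y$, we have $\E\exp\big(\frac12\int_{t_0}^T\beta(t)\|(\widehat\s-\s^\star)(\x_t,t,y)\|^2\dd t\big)<\infty$.
\end{assumption}
\begin{assumption}\label{asm:lip}
$f$ is $L_f$-Lipschitz on $\X$.
\end{assumption}

These are the four assumptions of \citep{zheng}. Generated points may leave $\X$, so we extend $f$ to $\mathbb R^d$ with the same Lipschitz constant, minimum and maximum. For a box, it suffices to project onto $\X$.

\begin{definition}
The sub-optimality at the value $a$ is $\operatorname{SubOpt}(\widehat P_a;a)=a-\E_{\widehat P_a}f$. The remainder due to label noise, early stopping and initialization is
\[
\cE_0=\big|\E[\xi\mid y=a]\big|+L_f\mathrm W_1(P_a,P_{a,t_0})+L_fD\,\TV(P_{a,T},\Pi).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:rkhs}--\ref{asm:lip},
\[
\operatorname{SubOpt}(\widehat P_a;a)\le\cE_0+\cE_1+\cE_2 .
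\]
With probability at least $1-1/n$ over $\mathcal D_n$, simultaneously for all covered $a$,
\begin{equation}\label{eq:E1}
\cE_1=\mathcal O\left(\frac{\sigma(\log n)^{d/2+1}}{\sqrt n}+\frac{\rho(\log n)^{(d+1)/2}}{\sqrt n}\right)
\end{equation}
as $n\to\infty$ with $\sigma,C,Z_*,\X$ fixed. For every $\mathcal D_n$ and all $\eta,\delta\in(0,1)$, with probability at least $(1-\eta)(1-\delta)$ over the training pairs and $a$,
\begin{equation}\label{eq:E2}
\cE_2\le20L_fD\sqrt{\frac{\kappa\Gamma}{\eta m}},\qquad
\Gamma=\log\frac N\delta+D\sqrt{\frac T{t_0}}+\beta_{\min}T .
\end{equation}
\end{theorem}

The proof is given in Appendices~\ref{app:bounds} and~\ref{app:proofs}.

\begin{remark}[The original bounds]
Since $d/2+1\le d+1$, \eqref{eq:E1} implies the bound on $\cE_1$ in \citep[Theorem~1]{zheng}. Lemma~\ref{lem:gp} gives a non-asymptotic form at every confidence level. For $t_0\le1$ and $\delta\le1/2$ we have $\Gamma=\mathcal O(t_0^{-1/2}N\log(1/\delta))$, so \eqref{eq:E2} implies their bound
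\begin{equation}\label{eq:original}
\cE_2=\mathcal O\left(\frac{L_f\operatorname{diam}(\X)}{\eta t_0^2}\sqrt{\frac{\mathcal N(\cS,1/m)\,d\log(1/\delta)}{m}}\right).
\end{equation}
As in their proof, the constant depends on the schedule and on the size of $\X$.
\end{remark}

\begin{remark}[The remainder]
All three parts of $\cE_0$ also arise in \citep{zheng}. The proof of their Lemma~1 takes the first to be zero, and the proofs of their Lemmas~5 and~7 discard the other two as negligible. Under the same convention, Theorem~\ref{thm:main} gives their statement.

Without that convention the statement is false. Take $\X=[-1,1]$ and $f=k(\cdot,0)$, and let all observed and training inputs equal $0$. Let $\cS$ consist of the true score $-x/h(t)$ alone. The assumptions hold, every $a$ is covered, and $N=1$. Equation~\eqref{eq:backward} is linear, so $\widehat P_a$ is a nondegenerate Gaussian that does not depend on $a$, $n$ or $m$. Hence $\E_{\widehat P_a}f=1-c$ for a fixed $c>0$. Since $\widehat f(0)\to1$ in probability, $\operatorname{SubOpt}=\widehat f(0)+\xi-1+c$ exceeds $c/2$ with probability at least $1/2-o(1)$. Yet the bounds on $\cE_1$ and $\cE_2$ tend to zero as $n,m\to\infty$.
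\end{remark}

\begin{remark}[When the remainder is absorbed]
The first part of $\cE_0$ has mean at most $\nu$. Coupling $\x_0$ with $\x_{t_0}$ bounds the Wasserstein distance by $R\beta_{\max}t_0/2+\sqrt{d\beta_{\max}t_0}$. Convexity and Pinsker's inequality for Gaussians bound the total variation by $\frac12\alpha(T)\sqrt{R^2+d\alpha(T)^2/h(T)}$. Thus if $\nu=0$, as in the algorithm of \citep{zheng}, and $\alpha(T)^2\le t_0\le m^{-1/5}$, then $\cE_0=\mathcal O(L_f\sqrt{dt_0})$ is absorbed by \eqref{eq:original}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both rates in \citep{zheng} have short direct proofs. The GP error reduces to the trace of one matrix, and the diffusion error reduces to one exponential moment. Like the original analysis, ours concerns i.i.d.\ inputs, exact loss minimization and exact simulation. It does not treat adaptively chosen evaluations or conditioning on the largest training label.

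\appendix

\section{Sub-Optimality of the Generated Candidates}\label{app:bounds}

Define $Q_a$ like $\widehat P_a$, but with $\z_0\sim P_{a,T}$, and set
\[
\cE_1=\E_{P_a}|f-\widehat f|,\qquad \cE_2=L_fD\,\TV(P_{a,t_0},Q_a).
\]
Since $a=\E_{P_a}\widehat f+\E[\xi\mid y=a]$, we have $a-\E_{P_a}f\le|\E[\xi\mid y=a]|+\cE_1$. Now pass from $P_a$ to $P_{a,t_0}$, then to $Q_a$, then to $\widehat P_a$. The function $f$ is $L_f$-Lipschitz with oscillation at most $L_fD$, so these steps change its mean by at most
\[
L_f\mathrm W_1(P_a,P_{a,t_0}),\qquad \cE_2,\qquad L_fD\,\TV(P_{a,T},\Pi).
\]
The last bound holds because a Markov kernel does not increase total variation. Adding up gives $\operatorname{SubOpt}\le\cE_0+\cE_1+\cE_2$.

\subsection{Bound for $\cE_1$}

Let $r=\lceil\log_2(1+(n+1)e^{R^2}/\sigma^2)\rceil$ and $d_n=r^d+1$, so that $d_n=\mathcal O((\log n)^d)$.

\begin{lemma}\label{lem:variance}
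If $0\le j\le n$ and $\x_1,\dots,\x_j,\x$ are i.i.d.\ from $P_\x$, then
\[
\E\,\sigma_j(\x)\le\sigma\sqrt{\frac{d_n}{j+1}}+\frac{d_n}{j+1}.
\]
\end{lemma}

\begin{lemma}\label{lem:gp}
Under Assumption~\ref{asm:rkhs}, for each integer $q\ge1$, with probability at least $1-2^{1-q}$,
\[
\E_{P_\x}|f-\widehat f|\le2\,(C+\rho+2\sqrt q)\left(\sigma\sqrt{\frac{qd_n}n}+\frac{qd_n}n\right).
\]
\end{lemma}

For covered $a$ we have $\cE_1\le\E_{P_\x}|f-\widehat f|/Z_*$. Taking $q=\lceil\log_2(2n)\rceil$ proves \eqref{eq:E1}.

\subsection{Bound for $\cE_2$}

Fix $\mathcal D_n$, and take a fresh pair $(\x_0,y)$ with its forward path. For a fixed predictor $\s$, define the accumulated error and its clipped mean,
\[
V_\s=\int_{t_0}^T\beta(t)\,\|(\s-\s^\star)(\x_t,t,y)\|^2\dd t,\qquad
\cR(\s)=\E\min\{1,V_\s\}.
\]

\begin{lemma}\label{lem:erm}
Under Assumption~\ref{asm:real}, with probability at least $1-\delta$, we have $\cR(\widehat\s)\le64\kappa\Gamma/m$.
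\end{lemma}

\begin{lemma}\label{lem:tv}
Fix the training pairs and let $\varepsilon_a=\E[\min\{1,V_{\widehat\s}\}\mid y=a]$. Under Assumptions~\ref{asm:real} and~\ref{asm:novikov}, $\TV(P_{a,t_0},Q_a)\le\frac52\sqrt{\varepsilon_a}$.
\end{lemma}

The mean of $\varepsilon_a$ over $a$ is $\cR(\widehat\s)$. On the event of Lemma~\ref{lem:erm}, Markov's inequality therefore gives $\varepsilon_a\le64\kappa\Gamma/(\eta m)$ with conditional probability at least $1-\eta$. Lemma~\ref{lem:tv} then gives \eqref{eq:E2}, which completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Lemmas in Appendix~\ref{app:bounds}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:variance}}

\begin{proof}
Let $\K$ be the Gram matrix of all $j+1$ points, and put $v=\sigma_j^2(\x)/(\sigma^2+\sigma_j^2(\x))$. By the Schur complement formula, $v$ is the last diagonal entry of $\I-\sigma^2(\K+\sigma^2\I)^{-1}$. The points are exchangeable, so all diagonal entries have the same mean. Taking the trace,
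\begin{equation}\label{eq:trace}
(j+1)\,\E v=\E\sum_i\frac{\lambda_i(\K)}{\lambda_i(\K)+\sigma^2}.
\end{equation}
Expand the kernel as a sum of positive semidefinite kernels,
\[
k(\x,\x')=e^{-\|\x\|^2/2}e^{-\|\x'\|^2/2}\sum_{l\ge0}\frac{(\x^\top\x')^l}{l!}.
\]
The terms with $l<r$ contribute to $\K$ a matrix of rank at most $r^d$, since there are at most $r^d$ monomials of degree below $r$. The other terms contribute a matrix whose diagonal entries have the form
\[
e^{-\|\x\|^2}\sum_{l\ge r}\frac{\|\x\|^{2l}}{l!}
\le2^{-r}e^{-\|\x\|^2}e^{2\|\x\|^2}\le\frac{\sigma^2}{n+1}.
\]
By Weyl's inequality, the eigenvalues of $\K$ after the $r^d$ largest thus sum to at most $\sigma^2$. Hence \eqref{eq:trace} is at most $r^d+1=d_n$. Finally, $\sigma_j\le1$ gives
\[
\sigma_j(\x)=\sigma\sqrt{v(1-v)}+\sigma_j(\x)\,v\le\sigma\sqrt v+v .
\]
Take expectations and use $\E\sqrt v\le\sqrt{\E v}$.
\end{proof}

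\subsection{Proof of Lemma~\ref{lem:gp}}

\begin{proof}
Let $\bar\sigma=\E_{P_\x}\sigma_n$. Form $q$ disjoint blocks of $j=\lfloor n/q\rfloor$ observations. Discarding observations can only increase the posterior variance, so $\bar\sigma$ is at most the same average computed from any one block. The blocks are independent and $j+1>n/q$. Applying Lemma~\ref{lem:variance} and Markov's inequality to each block shows that
\[
\bar\sigma\le2\big(\sigma\sqrt{qd_n/n}+qd_n/n\big)
\]
except with probability $2^{-q}$.

Now fix the inputs. Expanding the square verifies the standard identity (cf.\ \citep{kanagawa})
\[
\sigma_n^2(\x)=\Big\|k(\x,\cdot)-\sum_ic_i(\x)k(\x_i,\cdot)\Big\|_{\mathcal H_k}^2+\sigma^2\|\mathbf c(\x)\|^2 .
\]
The first term and Cauchy--Schwarz give $|f-\widehat f|\le(C+\rho)\sigma_n+|G|$, where $G(\x)=\sum_ic_i(\x)\epsilon_i$. The second term shows that the centered Gaussian $G(\x)$ has variance at most $\sigma_n^2(\x)$, and hence $L^q$ norm at most $\sqrt q\,\sigma_n(\x)$. By Minkowski's inequality, $\E_{P_\x}|G|$ has $L^q$ norm at most $\sqrt q\,\bar\sigma$. It therefore exceeds $2\sqrt q\,\bar\sigma$ with probability at most $2^{-q}$. A union bound finishes the proof.
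\end{proof}

\subsection{Proof of Lemma~\ref{lem:erm}}

\begin{proof}
Let $\lambda=\beta_{\min}/8$ and $\Delta_\s=\ell(\x_0,y;\s)-\ell(\x_0,y;\s^\star)$. The main step is to show that every $\s\in\cS$ satisfies
\begin{equation}\label{eq:key}
\E\,e^{-\lambda\Delta_\s}\le1-\frac{\cR(\s)}{32\kappa}.
\end{equation}

\emph{The exponential moment.}
All integrals below run along $\z_u=\x_{T-u}$ for $0\le u\le T-t_0$. Apply time reversal twice. Given $y$, this path solves \eqref{eq:backward} with score $\s^\star$ and a Brownian motion $\bw$. Given $(\x_0,y)$, it solves \eqref{eq:backward} with score $\g$ and a Brownian motion $\bb$. Subtracting the two equations,
\[
\mathrm d\bw=\mathrm d\bb+\sqrt\beta\,(\g-\s^\star)\dd u .
\]
Given $y$, the process $\e=\s-\s^\star$ is continuous and adapted to $\z$. It is square integrable, because ReLU networks grow at most linearly. Put
\[
U=4\lambda\int\beta^{-1/2}\,\e\cdot\mathrm d\bw,\qquad A=\lambda\int\|\e\|^2\dd u .
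\]
Since $U$ is a limit in probability of left Riemann sums, we may substitute for $\mathrm d\bw$. The integral against $\bb$ has mean zero given $(\x_0,y)$, so
\[
\E\big[\tfrac12U-A\bigm|\x_0,y\big]
=\lambda\,\E\Big[\int\big(2\,\e\cdot(\g-\s^\star)-\|\e\|^2\big)\dd u\Bigm|\x_0,y\Big]
=-\lambda\Delta_\s .
\]
The choice of $\lambda$ gives $\langle U\rangle\le2A$, and hence $\E e^{U-A}\le1$. By Jensen's inequality and then the AM--GM inequality,
\[
\E e^{-\lambda\Delta_\s}\le\E e^{U/2-A}
\le\tfrac12\E e^{U-A}+\tfrac12\E e^{-A}
\le1-\tfrac14\E\min\{1,A\},
\]
where the last step uses $e^{-A}\le1-\frac12\min\{1,A\}$. Since $A\ge V_\s/(8\kappa)$, this proves \eqref{eq:key}.

\emph{The union bound.}
By \eqref{eq:key} and independence, $\exp\big(\frac{m\cR(\s)}{32\kappa}-\lambda\sum_i(\ell_i(\s)-\ell_i(\s^\star))\big)$ has mean at most one. Hence, with probability at least $1-\delta$, all $N$ members of the net satisfy
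\begin{equation}\label{eq:net}
\cR(\s)\le\frac{32\kappa}m\Big(\log\frac N\delta+\lambda\sum_i\big(\ell_i(\s)-\ell_i(\s^\star)\big)\Big).
\end{equation}
Let $\s$ be a member within $1/m$ of $\widehat\s$. The triangle inequality in $L^2$ and the minimality of $\widehat\s$ give
\[
\Big(\sum_i\ell_i(\s)\Big)^{1/2}\le\Big(\sum_i\ell_i(\s^\star)\Big)^{1/2}+\sqrt{T/m}.
\]
By \eqref{eq:scores}, $\|\g-\s^\star\|\le D\alpha/h=D/(2\sinh(\frac12\int_0^t\beta))\le D/(\beta_{\min}t)$, so $\ell_i(\s^\star)\le D^2/(\beta_{\min}^2t_0)$. Squaring the last display therefore bounds the sum in \eqref{eq:net} by $2D\sqrt{T/t_0}/\beta_{\min}+T$. Finally, $\|\widehat\s-\s^\star\|^2\le2\|\s-\s^\star\|^2+2\|\widehat\s-\s\|^2$ gives
\[
\cR(\widehat\s)\le2\cR(\s)+\frac{2\beta_{\max}T}{m^2}
\le\frac{64\kappa}m\Big(\log\frac N\delta+\frac D4\sqrt{\frac T{t_0}}+\frac{\beta_{\min}T}8+\frac{\beta_{\min}T}{32}\Big)
\le\frac{64\kappa\Gamma}m.\qedhere
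\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}

\begin{proof}
Condition on $y=a$, and let $M=\int\sqrt\beta\,(\widehat\s-\s^\star)\cdot\mathrm d\bw$, so that $\langle M\rangle=V_{\widehat\s}$. By Girsanov's theorem, after reweighting by $e^{M-\langle M\rangle/2}$ the reversed path solves \eqref{eq:backward} with score $\widehat\s$ and initial law $P_{a,T}$. This equation has Lipschitz drift, so its solution is unique in law and has terminal law $Q_a$. Thus
\[
\TV(P_{a,t_0},Q_a)\le\E\big(1-e^{M-\langle M\rangle/2}\big)_+\le\E\min\big\{1,\,|M|+\tfrac12\langle M\rangle\big\}.
\]
Let $\tau$ be the first time the quadratic variation reaches one, or $T-t_0$ if it never does. By It\^o's isometry, $\E M_\tau^2=\E\langle M\rangle_\tau=\varepsilon_a$. Stopping changes nothing unless $V_{\widehat\s}\ge1$, which has probability at most $\varepsilon_a$. Since $\varepsilon_a\le1$,
\[
\TV(P_{a,t_0},Q_a)\le\varepsilon_a+\E|M_\tau|+\tfrac12\E\langle M\rangle_\tau
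\le\tfrac32\varepsilon_a+\sqrt{\varepsilon_a}\le\tfrac52\sqrt{\varepsilon_a}.\qedhere
\]
\end{proof}

\end{document}
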